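# A SHORT PROOF OF A POROSITY THEOREM IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

Let $C_\infty$ be the nonempty intersection of a decreasing sequence of closed convex sets $C_i$ in a reflexive Banach space. Howlett and Zaslavski considered three metric spaces of lower semicontinuous convex functions with a common coercive minorant. They proved that every function outside a $\sigma$-porous set has a unique minimizer on $C_\infty$, which is stable under perturbations and is the strong limit of the minimizers on $C_i$. We give a short, self-contained proof of their full theorem. It rests on one lemma, in which convexity reduces the problem to an inequality on a small sphere.

## 1. Introduction

Throughout, $(X,\|\cdot\|)$ is a reflexive Banach space and $C_1\supset C_2\supset\cdots$ are closed convex subsets of $X$ such that

$$C_\infty=\bigcap_{i=1}^\infty C_i\neq\varnothing. \tag{1.1}$$

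Given a convex function $f$ on $C_1$, one would like to solve

$$f(x)\longrightarrow\min,\quad x\in C_\infty, \tag{1.2}$$

by minimizing $f$ on $C_i$ and letting $i\to\infty$. For continuous convex functions with a prescribed linear lower growth bound, Howlett and Zaslavski [3] showed that this procedure converges in norm outside a set of functions of the first category. In [4] they treated larger spaces of functions and showed that the exceptional set is $\sigma$-porous. Our purpose is to simplify the proof of the latter theorem.

Porosity is understood as in [4]. In a metric space $(Y,d)$, write $B_d(u,r)=\{v\in Y: d(u,v)\le r\}$. A set $E\subset Y$ is *porous* if there are constants $\alpha\in(0,1]$ and $r_0>0$ such that, whenever $u\in Y$ and $0<r\le r_0$, some $z\in Y$ satisfies

$$B_d(z,\alpha r)\subset B_d(u,r)\setminus E. \tag{1.3}$$

Countable unions of porous sets are called *$\sigma$-porous*. General principles for proving that ill-posed problems form a $\sigma$-porous set are due to Deville and Revalski [1] and to Ioffe, Lucchetti, and Revalski [5]. A related category theorem for convergent sequences of functions is due to Topalova and Zlateva [8]. None of these results is used here.

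The simplest earlier proof known to us is the one in [4]. It uses coercivity to bound approximate minimizers, compares the optimal values of the perturbed problems, and establishes a well-posedness property for individual functions. A second perturbation argument then extends this property to nearby functions. Altogether it has six auxiliary statements, one of them given without proof.

We work instead in a small ball around one minimizer $a$. If a convex function $g$ has an approximate minimizer outside this ball, then somewhere on the boundary sphere $g$ is not much larger than $g(a)$. One chain of inequalities rules this out. Thus we need neither a priori bounds on approximate minimizers nor estimates of perturbed optimal values. The same chain applies to a whole ball of functions $g$, so the second perturbation argument is also unnecessary.

Two devices are taken from [4]: adding a multiple of $\|x-a\|$ to $f$, and splitting the exceptional set according to an accuracy and a bound on the minimizer. The passage to a sphere is a standard convexity argument; see in particular Hjort and Pollard [2, Lemma 2].

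## 2. The main result

Fix $\varphi:C_1\to\mathbb R$ with $\varphi(x)\to\infty$ as $\|x\|\to\infty$. Let $\mathcal M$ consist of the lower semicontinuous convex functions $f:C_1\to\mathbb R\cup\{\infty\}$ that satisfy $f\ge\varphi$ and are finite somewhere on $C_\infty$. Its finite-valued members form $\mathcal M_1$, and the continuous members of $\mathcal M_1$ form $\mathcal M_2$. All three spaces carry the metric

$$d(f,g)=\sum_{m=1}^\infty 2^{-m}\frac{d_m(f,g)}{1+d_m(f,g)},\qquad d_m(f,g)=\sup_{x\in C_1,\ \|x\|\le m}|f(x)-g(x)|, \tag{2.1}$$

where $\infty-\infty=0$, $\infty/\infty=1$, and $\sup\varnothing=0$.

Write $\inf(g;C)$ for the infimum of $g$ on $C$. A *$\delta$-minimizer* of $g$ on $C$ is a point $y\in C$ with $g(y)\le\inf(g;C)+\delta$. The notation $p\le i\le\infty$ means that $i\in\{p,p+1,\dots\}\cup\{\infty\}$.

As recalled in [4], convergence of the minimizers was obtained by Semple [7] for the squared norm of a Hilbert space, and by Israel and Reich [6] for distance functions in certain Banach spaces. The result we prove is [4, Theorem 2.1].

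**Theorem 2.1** (Howlett and Zaslavski). *For each $\mathcal A\in\{\mathcal M,\mathcal M_1,\mathcal M_2\}$ there is a set $\mathcal F\subset\mathcal A$, with $\sigma$-porous complement in $(\mathcal A,d)$, all of whose members $f$ have the following properties.*

(P₁) *The function $f$ has exactly one minimizer $x_f$ on $C_\infty$.*

(P₂) *If $x_i$ minimizes $f$ on $C_i$ for $i=1,2,\dots$, then $\|x_i-x_f\|\to0$.*

(P₃) *Given $\epsilon>0$, there are a neighborhood $U$ of $f$ in $(\mathcal A,d)$, a number $\delta>0$, and $p\in\mathbb N$ such that $\|y-x_f\|\le\epsilon$ whenever $g\in U$, $p\le i\le\infty$, and $y$ is a $\delta$-minimizer of $g$ on $C_i$.*

## 3. Auxiliary results

Bounded closed convex subsets of a reflexive space are weakly compact. This gives the only external fact that we need.

(R) *A decreasing sequence of nonempty bounded closed convex subsets of $X$ has a common point.*

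In particular, each $f\in\mathcal M$ has a minimizer on $C_i$ for $1\le i\le\infty$. Indeed, choose real numbers $t_k$ decreasing strictly to $\inf(f;C_i)\in[-\infty,\infty)$ and apply (R) to the sets $\{x\in C_i: f(x)\le t_k\}$, which are bounded because $f\ge\varphi$.

**Lemma 3.1.** *Let $f:C_1\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous, and let $a$ minimize $f$ on $C_\infty$, with $f(a)<\infty$. Given $\epsilon,\delta>0$, put*

$$h(x)=f(x)+\frac{4\delta}{\epsilon}\|x-a\|,\quad x\in C_1. \tag{3.1}$$

*Then there is $p\in\mathbb N$ with the following property. If $g:C_1\to\mathbb R\cup\{\infty\}$ is convex and $|g-h|\le\delta$ on $\{x\in C_1:\|x-a\|\le\epsilon\}$, then for $p\le i\le\infty$ every $\delta$-minimizer $y$ of $g$ on $C_i$ satisfies $\|y-a\|<\epsilon$.*

*Proof of Lemma 3.1.* The sets

$$K_j=\{x\in C_j:\ \|x-a\|\le\epsilon,\ f(x)\le f(a)-\delta\},\quad j\in\mathbb N, \tag{3.2}$$

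are bounded, closed, convex, and decreasing. They have no common point, since $a$ minimizes $f$ on $C_\infty$. By (R), some $K_p$ is empty.

Let $g$, $i$, and $y$ be as in the statement, and suppose that $\|y-a\|\ge\epsilon$. The segment $[a,y]\subset C_p$ then contains a point $x$ with $\|x-a\|=\epsilon$. Since $a\in C_i$, we have $g(y)\le g(a)+\delta$, and convexity gives $g(x)\le g(a)+\delta$. Therefore

$$f(x)+4\delta=h(x)\le g(x)+\delta\le g(a)+2\delta\le h(a)+3\delta=f(a)+3\delta. \tag{3.3}$$

Thus $x\in K_p$, a contradiction. □

## 4. Proof of the main result

Say that $f\in\mathcal A$ is *$\epsilon$-stable at* $a$ if the assertion in (P₃) holds for this particular $\epsilon$, with $a$ in place of $x_f$.

*Proof of Theorem 2.1.* For $n\in\mathbb N$, let $E_n$ be the set of those $f\in\mathcal A$ which have a minimizer $a$ on $C_\infty$ such that $\|a\|\le n-1$ and $f$ is not $(2/n)$-stable at $a$. Put

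$$\mathcal F=\mathcal A\setminus\bigcup_{n=1}^\infty E_n. \tag{4.1}$$

Let $f\in\mathcal F$, and let $x_f$ be a minimizer of $f$ on $C_\infty$. Then $f$ is $(2/n)$-stable at $x_f$ for all $n\ge\|x_f\|+1$, which proves (P₃). Taking $g=f$ in (P₃) gives (P₂), and taking also $i=\infty$ gives the uniqueness in (P₁).

It remains to show that each $E_n$ is porous. Given $u\in\mathcal A$ and $0<r\le1$, set

$$\delta=\frac{r}{16n(n+1)},\qquad \rho=2^{-n-2}\delta. \tag{4.2}$$

The ratio $\alpha=\rho/r$ depends only on $n$ and is less than $1/4$. We must find a ball of radius $\rho$ in $B_d(u,r)\setminus E_n$.

If $B_d(u,r/2)$ misses $E_n$, take $B_d(u,\rho)$. Otherwise choose $f\in E_n\cap B_d(u,r/2)$ and a minimizer $a$ of $f$ on $C_\infty$ with $\|a\|\le n-1$. Let $h$ and $p$ be given by Lemma 3.1 with $\epsilon=1/n$. The added term $4n\delta\|x-a\|$ is nonnegative, convex, and continuous, so $h\in\mathcal A$. Moreover,

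$$d(h,f)\le\sum_{m=1}^\infty2^{-m}\,4n\delta\,(m+n-1)=4n(n+1)\delta=\frac r4. \tag{4.3}$$

Hence $B_d(h,\rho)\subset B_d(u,r)$.

To see that this ball misses $E_n$, put $U=B_d(h,2\rho)$. For $g\in U$,

$$\frac{d_n(g,h)}{1+d_n(g,h)}\le2^n\cdot2\rho=\frac\delta2\le\frac{\delta}{1+\delta}, \tag{4.4}$$

so $d_n(g,h)\le\delta$. Since $\|x-a\|\le1/n$ implies $\|x\|\le n$, Lemma 3.1 yields

$$\|y-a\|<\frac1n\quad\text{whenever } g\in U,\ p\le i\le\infty,\text{ and } y \text{ is a $\delta$-minimizer of } g \text{ on } C_i. \tag{4.5}$$

Now let $g_0\in B_d(h,\rho)$, and let $b$ be any minimizer of $g_0$ on $C_\infty$. Then $b$ is one of the points $y$ in (4.5), so all these points lie within $2/n$ of $b$. As $U$ is a neighborhood of $g_0$, this says that $g_0$ is $(2/n)$-stable at $b$. Therefore $g_0\notin E_n$, as required. □

*Remark 4.1.* Completeness of $(\mathcal A,d)$ was not used, and the growth of $\varphi$ served only to produce minimizers. Let $\mathcal A$ be any family of lower semicontinuous convex functions $C_1\to\mathbb R\cup\{\infty\}$, each finite somewhere on $C_\infty$, that is closed under adding $\gamma\|\cdot-a\|$ for $\gamma>0$ and $a\in C_\infty$. The same proof shows that, outside a $\sigma$-porous subset of $(\mathcal A,d)$, every function that attains its infimum on $C_\infty$ satisfies (P₁), (P₂), and (P₃).

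*Remark 4.2.* Estimate (4.3) replaces the bound $d(f+\gamma\|\cdot-a\|,f)\le\gamma$ of [4, Lemma 4.3], which needs a larger constant. For example, if $X=C_i=\mathbb R$, $f=\varphi=|\cdot|$, and $a=0$, then this distance divided by $\gamma$ equals $\sum_{m\ge1}2^{-m}m/(1+\gamma m)$, which tends to $2$ as $\gamma\to0^+$. The statement of the theorem is unaffected.

## References

[1] R. Deville and J. P. Revalski, *Porosity of ill-posed problems*, Proc. Amer. Math. Soc. **128** (2000), no. 4, 1117–1124.

[2] N. L. Hjort and D. Pollard, *Asymptotics for minimisers of convex processes*, preprint, arXiv:1107.3806.

[3] P. G. Howlett and A. J. Zaslavski, *On the minimization of convex functions in reflexive Banach spaces*, Commun. Appl. Anal. **5** (2001), no. 4, 535–545.

[4] ———, *A porosity result in convex minimization*, Abstr. Appl. Anal. **2005** (2005), no. 3, 319–326.

[5] A. D. Ioffe, R. E. Lucchetti, and J. P. Revalski, *Almost every convex or quadratic programming problem is well posed*, Math. Oper. Res. **29** (2004), no. 2, 369–382.

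[6] M. M. Israel Jr. and S. Reich, *Extension and selection problems for nonlinear semigroups in Banach spaces*, Math. Japon. **28** (1983), no. 1, 1–8.

[7] J. Semple, *Infinite positive-definite quadratic programming in a Hilbert space*, J. Optim. Theory Appl. **88** (1996), no. 3, 743–749.

[8] H. Topalova and N. Zlateva, *Simultaneous perturbed minimization of a convergent sequence of functions*, preprint, arXiv:2310.19749.
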